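# Transition-Blind Conservative Rewards: Matching Sample Bounds for Model-based Offline Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** CROP makes model-based offline reinforcement learning (RL) conservative through the reward alone. Its reward regression pushes down the rewards of random actions and never reads a next state. This paper determines what any such *transition-blind* reward can achieve when paired with a maximum-likelihood model and an exact planner.

We assume i.i.d. data, deterministic rewards, and realizable reward and model classes of log-size $D$. Let $H$ be the effective horizon and $C$ the data coverage coefficient of one comparator policy. Let $K$ bound the occupancies of the planner's policies, in all candidate models, relative to the distribution of the random inputs. We prove that $O(H^2KCD/\varepsilon^2)$ transitions suffice for normalized error $\varepsilon$. The method minimizes CROP's loss exactly, with enough random inputs, a size penalty, a wider output range, and a function class closed under minima.

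We also prove that every transition-blind reward learner needs $\Omega(H^2KCD/\varepsilon^2)$ transitions in the worst case. This holds when $H,K,C,1/\varepsilon$ exceed universal constants and $D\gtrsim\ln(HK/\varepsilon)$. Max–min model-based methods do not pay the factor $K$.

## I. Introduction

Offline RL seeks a good policy from a fixed dataset. Model-based methods fit a transition model to the data and plan in it. The planner is drawn to places where the model is wrongly optimistic, so some conservatism is needed.

Two remedies have strong guarantees. One subtracts a bound on the local model error from the reward [2], which requires an uncertainty estimator. The other plans against the worst plausible model [3], which requires solving a max–min problem.

Li et al. [1] proposed a simpler remedy, CROP. It leaves the transition model untouched and adds the mean predicted reward of random actions to the reward regression loss. Their analysis is tabular, assumes pointwise bounds on the model error, and leaves a rigorous treatment of function approximation open.

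CROP's reward is meant to compensate for errors of the transition model, yet it sees neither that model nor the next states. In a table, visit counts indicate where the errors may be. In a continuous space no state need repeat, and the data density may be impossible to estimate. We ask whether such a reward can still work, and how far the design can be improved. The contributions are as follows.

1. **An upper bound.** We analyze the size-penalized CROP loss over a class closed under minima. One fit approximately dominates *every* simple penalty that is small on the data, including the unknown error of the learned model. This gives $O(H^2KCD/\varepsilon^2)$ samples under Assumptions IV.1–IV.3. The analysis covers ReLU reward networks with fixed-variance Gaussian dynamics, at the cost of a state-dimension factor.
2. **A matching lower bound.** With a maximum-likelihood model and an exact planner, no transition-blind reward improves this bound by more than a constant, in the range stated in the abstract. The learner may use any loss, architecture or tuning, and may know the reward and the data distribution.
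3. **An extension to behavior-policy data.** Put $\Lambda=\log_2(HK/\varepsilon)$. If $H\ge\Lambda$ and $\varepsilon\Lambda^2$ is small, the lower bound holds for expected error, up to a factor $\Lambda^4$, when the data distribution is the occupancy of a known policy.

Section II reviews related work and Section III fixes the setting. Sections IV and V prove the two bounds. Section VI discusses their scope, and Section VII concludes. Appendix A proves the extension.

## II. Related Work

**Model-free offline RL:** CQL [6] adds a linear term to a Bellman regression, and CROP's loss is its analogue for rewards. Wang et al. [7] analyze an inverse-propensity penalty in contextual bandits with a known logging policy. Liu et al. [8] filter Bellman backups with an estimate of the data density that must be accurate in total variation. They also use a combination lock to show that action-probability thresholds can fail, a device we reuse in Appendix A. Other methods avoid uncertainty estimation by assuming a realizable density ratio [9], [10].

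**Model-based offline RL:** MOPO [2] shows that subtracting the true model error gives a lower bound on every return, and we use this fact. The max–min method of Uehara and Sun [3] needs $O(H^2C\ln|\mathcal T|/\varepsilon^2)$ samples for a finite model class $\mathcal T$, in our normalization. Wang et al. [4] sharpen its horizon dependence in the episodic setting, and RAMBO [5] is a practical adversarial method. All of these use next states to decide where to be conservative.

**One-sided learning:** Closure under intersection is the classical route to learning with one-sided error [11]. Goldwasser et al. [12] use unlabeled test inputs to discard regions where plausible classifiers disagree. Our comparison argument is a real-valued relative of both ideas. Description-length penalties follow [13].

The present results differ from this work in three ways.

- The upper bound needs no uncertainty estimator, behavior probabilities, density estimate or realizable density ratio.
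- It concerns CROP's regression loss, for which we know of no earlier guarantee with function approximation.
- The lower bound applies to every transition-blind reward learner, and matches in all five parameters.

## III. Preliminaries

Consider an MDP $(\mathcal S,\mathcal A,T,R,\mu_0,\gamma)$ with deterministic reward $R\in[0,1]$. The spaces may be continuous. Write $z=(s,a)$, $H=1/(1-\gamma)$, $x_+=\max(x,0)$, and $P[f]$ for the mean of $f$ under $P$.

Policies are stationary. Let $d^\pi_T$ be the normalized discounted occupancy of $\pi$, and set
$$J(T,r,\pi)=d^\pi_T[r],\qquad J(\pi)=J(T,R,\pi)\in[0,1].$$

The data are $N$ i.i.d. triples $(z_i,R(z_i),s_i')$ with $z_i\sim\nu$ and $s_i'\sim T(\cdot|z_i)$. The empirical distribution of the $z_i$ is $\hat\nu$. A known finite class $\mathcal T$ contains $T$, and $\hat T$ is any maximum-likelihood element of $\mathcal T$.

For $T'\in\mathcal T$, let $\mathrm{TV}_{T'}(z)$ be the total variation distance between $T(\cdot|z)$ and $T'(\cdot|z)$. Let
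$$h^2_{T'}(z)=1-\int\sqrt{T(\cdot|z)T'(\cdot|z)}$$
be their squared Hellinger distance, so that $\mathrm{TV}_{T'}^2\le2h_{T'}^2$. The simulation lemma (see [2]) states that
$$|J(T',R,\pi)-J(\pi)|\le H\min\{d^\pi_T[\mathrm{TV}_{T'}],\ d^\pi_{T'}[\mathrm{TV}_{T'}]\}.\tag{1}$$

A reward learner is **transition-blind** if its output $\hat r:\mathcal S\times\mathcal A\to\mathbb R$ is a function of $(z_i,R(z_i))_{i\le N}$ and independent randomness. CROP's reward learner is of this kind.

## IV. Method

### A. Reward training with random inputs

We call the random inputs *probes*. Let $m_1,\dots,m_M$ be i.i.d. random probability measures on $\mathcal S\times\mathcal A$, with mean $m$ and average $\hat m$. They may depend on the $z_i$. Two cases are of interest.

- **Random actions, as in [1].** Here $M=N$, and $m_i$ is the empirical distribution of $n\ge1$ uniform actions at $s_i$.
- **Random states and actions.** Each $m_j$ is a point mass drawn from a chosen $m$. These probes use no data.

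Let $\mathcal F$ be a countable class of functions with values in $[-H,1]$. It carries a size $\Omega\ge0$ with $\sum_{f}e^{-\Omega(f)}\le1$. The reward loss is
$$l(f)=\hat\nu[(f-R)^2]+\beta\,\hat m[f]+\lambda\,\Omega(f).\tag{2}$$
The first two terms are CROP's loss. A minimizer exists because only finitely many functions have size below any given bound.

> **Algorithm 1**
> 1. Compute the maximum-likelihood model $\hat T$.
> 2. Compute $\hat r\in\arg\min_{f\in\mathcal F}l(f)$.
> 3. Return a policy $\hat\pi$ maximizing $J(\hat T,\hat r,\pi)$ over the planner's policy class $\Pi$.

Compared with [1], the algorithm adds a size penalty, allows rewards down to $-H$, permits more general probes, and plans exactly and entirely in the model.

Fix a shift $t\in(0,1/2]$. Call $w\in\mathcal F$ **$D$-simple** if $\Omega(w)\le D$ and, for every $f\in\mathcal F$,
$$\min(f+t,w)\in\mathcal F,\qquad \Omega(\min(f+t,w))\le\Omega(f)+D.$$
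Fix $\delta\in(0,1)$. The analysis uses three assumptions.

**Assumption IV.1 (one covered policy).** A comparator $\pi^*\in\Pi$ satisfies $d^{\pi^*}_T\le C\nu$.

**Assumption IV.2 (spread of the probes).** $d^\pi_{T'}\le Km$ for all $\pi\in\Pi$ and $T'\in\mathcal T$.

**Assumption IV.3 (representable model error).** There is $\kappa\ge2$ with $D\ge\kappa\ln(|\mathcal T|/\delta)$ such that the following holds. Each $T'\in\mathcal T$ has a function $b_{T'}$ with
$$\mathrm{TV}_{T'}\le b_{T'}\le1,\qquad b_{T'}^2\le\kappa h^2_{T'},$$
for which $R-Hb_{T'}$ is $D$-simple.

Taking $T'=T$ shows that $R$ is $D$-simple. The algorithm never has to identify $b_{\hat T}$.

Assumption IV.2 is a coverability condition [15] on the probes. Uniform probes on a finite space give $K\le|\mathcal S||\mathcal A|$. Random actions give $K\le|\mathcal A|C_S$ if all state occupancies are at most $C_S$ times the state marginal of $\nu$. For continuous actions, $|\mathcal A|$ is replaced by a bound on the policy densities relative to the uniform distribution.

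### B. Implementation with ensembles and networks

**Minimum ensembles.** Suppose $R$ lies in a finite class $\mathcal R$ of $[0,1]$-valued functions. Put
$$\mathcal W=\{R'-H\,\mathrm{TV}(T_1,T_2):R'\in\mathcal R,\ T_1,T_2\in\mathcal T\}.$$
Let $\mathcal F$ consist of the functions $\min_{0\le j<k}(w_j+jt)$ with $k\ge1$ and $w_j\in\mathcal W$. Give each the size $k\ln(2|\mathcal W|)$, for the least possible $k$. Then $\sum_fe^{-\Omega(f)}\le\sum_k2^{-k}=1$.

The map $f\mapsto\min(f+t,w)$ prepends $w$ to the list. Hence Assumption IV.3 holds for *every* pair of finite classes, with
$$b_{T'}=\mathrm{TV}_{T'},\qquad \kappa=2,\qquad D=2\ln(2|\mathcal R||\mathcal T|/\delta).\tag{3}$$

**ReLU networks.** Describe a network by a list of lines. Each line is an input coordinate, a dyadic constant, a dyadic multiple of an earlier line, a sum of two earlier lines, or the ReLU of an earlier line. Refer to earlier lines by their distance, and use a prefix-free code with logarithmic-length integers. Let $\mathcal F$ be the computed functions with values in $[-H,1]$, and let $\Omega$ be the shortest code length.

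Take $t$ to be a power of two. The function $\min(f+t,w)=w-\mathrm{ReLU}(w-f-t)$ is computed by concatenating two lists and adding $O(1)$ lines. So every $w\in\mathcal F$ is $O(\Omega(w)+\ln(1/t))$-simple.

For example, let the models be $\mathcal N(\phi_{T'}(z),I_p)$ and let $H$ be an integer. Suppose $R$ and each mean map $\phi_{T'}$ are networks of at most $\ell$ bits, where $\ell\ge\ln(H/(t\delta))$. With $x=\|\phi_T-\phi_{T'}\|_2/2$,
$$\mathrm{TV}_{T'}\le\min(1,x),\qquad h^2_{T'}=1-e^{-x^2/2}\ge\tfrac13\min(1,x^2).$$
Thus $b_{T'}=\min(1,\|\phi_T-\phi_{T'}\|_1/2)$ satisfies Assumption IV.3 with $\kappa=3p$ and $D=O(p\ell)$. Here the reward learner does not even need to know $\mathcal T$.

### C. Theoretical analysis

The first result does not mention transitions. It says that $\hat r$ is rarely much below $R$ on the data, yet lies approximately below every simple function that fits the data.

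**Theorem IV.4 (simultaneous domination).** Let $R$ be $D$-simple, with $D\ge\ln(1/\delta)$. Let $\beta>0$ and $\lambda=\beta t/D$, and suppose
$$N\ge\frac{16H^2D}{\beta t},\qquad M\ge\frac{16H^2D}{t^2}.$$
With probability at least $1-2\delta$, both of the following hold.

(i) $\nu[(R-\hat r-t)_+]\le3\beta$.

(ii) $m[(\hat r-w)_+]\le7t$ for every $D$-simple $w$ with $\hat\nu[(w-R)^2]\le\beta t$.

*Proof.* **Step 1: Compare with a minimum.** Let $w$ be $D$-simple. Put $f=\min(\hat r+t,w)$ and $u=(R-\hat r-t)_+$.

At each point, either $f=w$, or $R\le f\le w$, or $f-R=-u$. In all three cases,
$$(f-R)^2\le(w-R)^2+u^2.$$
We also have
$$(\hat r-R)^2\ge u^2+2tu,\qquad \hat r-f=\max(-t,\hat r-w)\ge(\hat r-w)_+-t.$$
Substitute these into $l(\hat r)\le l(f)$ and use $\lambda D=\beta t$. This gives
$$2t\,\hat\nu[u]+\beta\,\hat m[(\hat r-w)_+]\le2\beta t+\hat\nu[(w-R)^2].\tag{4}$$
Taking $w=R$ gives $\hat\nu[u]\le\beta$. For $w$ as in (ii), it gives $\hat m[(\hat r-w)_+]\le3t$.

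**Step 2: Bound the size.** From $l(\hat r)\le l(R)$ we get $\lambda\Omega(\hat r)\le\beta(H+1)+\beta t$. Hence $\Omega(\hat r)\le3HD/t$, and
$$\Omega(\hat r)+\Omega(w)+\ln(1/\delta)\le4HD/t.\tag{5}$$

**Step 3: Pass to the population.** For $X\in[0,1]$ we have $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. So, by Markov's inequality, the average $\bar Y$ of $k$ i.i.d. variables in $[0,2H]$ satisfies
$$\mathbb EY\le2\bar Y+4Hx/k$$
except with probability $e^{-x}$.

Apply this to $(R-f-t)_+(z_i)$ for each $f\in\mathcal F$, with $x=\Omega(f)+\ln(1/\delta)$. Apply it also to $m_j[(f-w)_+]$ for each pair $f,w\in\mathcal F$, with $x=\Omega(f)+\Omega(w)+\ln(1/\delta)$. The failure probabilities sum to at most $2\delta$. By (5),
$$\nu[u]\le2\beta+\frac{16H^2D}{tN}\le3\beta,\qquad m[(\hat r-w)_+]\le6t+\frac{16H^2D}{tM}\le7t.\qquad\blacksquare$$

The penalty $u$ can be of order $H$, so transferring it between models with (1) would lose powers of $H$. We use instead a form of Hellinger subadditivity (compare [14]), with a direct proof.

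**Lemma IV.5.** For every $\pi$, $T'$ and $g:\mathcal S\times\mathcal A\to[0,1]$,
$$d^\pi_{T'}[g]\le2d^\pi_T[g]+12H\,d^\pi_T[h^2_{T'}].$$

*Proof.* Let $P,Q$ have densities $p,q$ and squared Hellinger distance $h^2$. Let $Y\in[0,1]$ have mean $y$ and variance $v$ under $Q$. Then
$$P[Y]-y=\int(\sqrt p-\sqrt q)^2(Y-y)+2\int(\sqrt p-\sqrt q)\sqrt q\,(Y-y).$$
The right side is at most $2h^2+2\sqrt{2h^2v}\le6h^2+v/2$. Since $\sqrt{Q[Y^2]}\ge y+v/2$, we obtain
$$P[Y]\le\sqrt{Q[Y^2]}+6h^2.\tag{6}$$

Let $Z_0,Z_1,\dots$ be a trajectory of $\pi$. Fix $k$ and put $Y_i(z)=\mathbb E_{T'}[1-g(Z_k)\mid Z_i=z]^{1/2}$ for $i\le k$. By (6),
$$\mathbb E_T[Y_{i+1}(Z_{i+1})\mid Z_i]\le Y_i(Z_i)+6h^2_{T'}(Z_i).$$
Telescope, and use $1-x\le\sqrt{1-x}\le1-x/2$ at the two ends. This gives
$$1-\mathbb E_Tg(Z_k)\le1-\tfrac12\mathbb E_{T'}g(Z_k)+6\sum_{i<k}\mathbb E_Th^2_{T'}(Z_i).$$
Averaging over $k$ with weights $(1-\gamma)\gamma^k$ proves the claim. ∎

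**Theorem IV.6 (upper bound).** Suppose Assumptions IV.1–IV.3 hold and $\varepsilon\in(0,1]$. Take
$$t=\frac{\varepsilon}{16K},\quad\beta=\frac{\varepsilon}{16C},\quad\lambda=\frac{\beta t}D,\qquad N\ge\frac{2^{12}H^2KCD}{\varepsilon^2},\quad M\ge\frac{2^{12}H^2K^2D}{\varepsilon^2}.$$
With probability at least $1-4\delta$, Algorithm 1 satisfies
$$J(\hat T,\hat r,\pi)\le J(\pi)+\varepsilon/2\ \text{ for all }\pi\in\Pi,\qquad J(\hat\pi)\ge J(\pi^*)-\varepsilon.$$

*Proof.* **Step 1: Bound the model error on the data.** Apply Markov's inequality to the square root of the likelihood ratio. A fixed $T'$ has likelihood at least that of $T$ with probability at most $\exp(-N\nu[h^2_{T'}])$. Conditionally on the $z_i$, the same holds with $\hat\nu$ in place of $\nu$. Two union bounds give, with probability at least $1-2\delta$,
$$\max\{\nu[h^2_{\hat T}],\ \hat\nu[h^2_{\hat T}]\}\le\frac{\ln(|\mathcal T|/\delta)}N\le\frac D{\kappa N}.\tag{7}$$
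Assume (7) and the conclusions of Theorem IV.4.

**Step 2: Bound every learned return from above.** The function $w=R-Hb_{\hat T}$ is $D$-simple. By (7), $\hat\nu[(w-R)^2]\le H^2D/N\le\beta t$. Part (ii) of Theorem IV.4 holds for all such functions at once, so it applies although $w$ depends on the next states. With Assumption IV.2 and (1),
$$J(\hat T,\hat r,\pi)\le J(\hat T,w,\pi)+7Kt\le J(\pi)+\tfrac7{16}\varepsilon.\tag{8}$$

**Step 3: Bound the comparator's learned return from below.** We have $\hat r\ge R-t-u$, where $u=(R-\hat r-t)_+\le2H$. By (1), (7) and Assumption IV.1,
$$J(\hat T,R,\pi^*)\ge J(\pi^*)-H\sqrt{CD/N}\ge J(\pi^*)-\varepsilon/64.$$
By Lemma IV.5 and part (i) of Theorem IV.4,
$$d^{\pi^*}_{\hat T}[u]\le6C\beta+12H^2CD/N\le\tfrac7{16}\varepsilon.$$
Since $t\le\varepsilon/16$, it follows that $J(\hat T,\hat r,\pi^*)\ge J(\pi^*)-\tfrac9{16}\varepsilon$. Combine this with (8) for the maximizer $\hat\pi$. ∎

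With CROP's own random actions we have $M=N$. The requirement then becomes $N\ge2^{12}H^2K\max(K,C)D/\varepsilon^2$, for any $n\ge1$.

## V. Hard Instances

This section constructs environments on which no transition-blind reward does better. All MDPs are finite and have actions $\{0,1\}$, and $\Pi$ contains all stationary policies.

The planner is greedy for the optimal Q-function of $(\hat T,\hat r)$ and breaks ties toward action $0$. Some fixed rule is needed, since $\hat r\equiv0$ makes every policy optimal. Ties in the likelihood may be broken arbitrarily.

### A. A block that misleads maximum likelihood

There are two absorbing states, $\oplus$ and $\ominus$. The true reward is $1$ at $\oplus$ and $0$ everywhere else.

A *block* is a set of $d$ states, and entering it means moving to a uniformly random one. Action $a$ at a block state $x$ leads to $\oplus$ with probability $\theta(x,a)$, and otherwise to $\ominus$. A block is:

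- *flat at $p$* if $\theta\equiv p$;
- *patterned* if $\theta(x,a)=\frac12+\frac14\sigma_x(-1)^a$ for some $\sigma\in\{\pm1\}^d$.

Write $\hat V$ for the unnormalized optimal value under $\hat r$ in the model being considered. The value of a block is the mean over its states. The number $G=\gamma(\hat V(\oplus)-\hat V(\ominus))$ depends only on $\hat r$. The Q-function at a block state is
$$\hat r(x,a)+\gamma\hat V(\ominus)+G\,\theta(x,a).\tag{9}$$
Fix $g\in(0,1/16]$. Call $x$ *fair* if $G>0$ and $|\hat r(x,0)-\hat r(x,1)|\le2gG$.

**Lemma V.1.**

(a) Suppose the planner picks the action with larger $\theta$ at $x$ under $\theta(x,a)=p+\tau g(-1)^a$, for both signs $\tau=\pm1$. Then $x$ is fair.

(b) Suppose at least $15/16$ of a block's states are fair. Then its value under any pattern exceeds its value when flat at $5/8$ by at least $(3/32-2g)G$.

(c) Suppose a block is truly flat at $1/2$, and $\nu$ gives it mass $\alpha$, uniformly over its pairs. Let $d\ge2400$ and $d/400\le N\alpha\le d/200$. With probability at least $0.99$, some pattern has strictly larger likelihood than the truth.

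*Proof.* (a) Let $\Delta=\hat r(x,0)-\hat r(x,1)$. By (9) and the tie rule, $\Delta+2gG\ge0>\Delta-2gG$.

(b) By (9), a fair state gains at least $(1/8-2g)G$, and any state loses at most $3G/8$. Now average.

(c) Let $k$ samples fall in the block. Call a sample a repeat if its state occurred earlier. Choose each $\sigma_x$ to favor the first outcome seen at $x$. Each first sample then contributes likelihood ratio $3/2$, and each repeat at least $1/2$. If $k\ge1$ and there are at most $k/3$ repeats, the ratio is at least $(9/8)^{k/3}>1$.

Given $k$, the expected number of repeats is at most $k^2/(2d)$. By Markov's inequality, the failure probability is at most $e^{-N\alpha}+3N\alpha/(2d)\le e^{-6}+0.0075<0.01$. ∎

### B. The lower bound

**Theorem V.2 (lower bound).** There is a universal $c>0$ with the following property. Let
$$\gamma\ge\tfrac12,\quad K,C\ge30,\quad0<\varepsilon\le c,\quad D\ge c^{-1}\ln(HK/\varepsilon),\quad D\le N\le\frac{cH^2KCD}{\varepsilon^2}.$$
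There exist $R,\mu_0,\nu,m$ and a class $\mathcal T$ with $\ln|\mathcal T|\le D$ that satisfy Assumption IV.2. For every transition-blind learner, even one that knows all these objects, some $T\in\mathcal T$ has an optimal policy $\pi^*$ with $d_T^{\pi^*}\le C\nu$ and
$$\Pr\{J(\pi^*)-J(\hat\pi)>\varepsilon\}\ge1/10.$$

The class has two kinds of model. In a *test*, the optimal policy spreads over many thinly sampled blocks. In a *trap*, one action leads to a single misleading block. A reward that passes the tests makes most blocks attractive, and therefore falls into a trap.

*Proof.* **Step 1: The models.** Put
$$d=\lfloor D/2\rfloor,\quad g=\tfrac1{64},\quad q=2^{14}\varepsilon/\gamma^3,\quad\alpha=\frac d{200N},\quad B=\Big\lceil\frac{2q}{HC\alpha}\Big\rceil.$$
For small $c$ we have $q\le1$ and $d\ge2400$.

There are $B$ blocks, a start state $s_0$, choice states $y_0,\dots,y_B$, a safe state $o$, and a marker state. The initial state is $s_0$ with probability $q$, and otherwise $\ominus$. Both actions at $o$ lead to $\oplus$ with probability $5/8$. The models are indexed by $\tau\in\{\pm1\}$, $\omega\in\{0,1\}$ and $j\in\{1,\dots,B\}$.

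- **Test $(\tau,\omega)$.** From $s_0$ the process moves uniformly to one of $y_1,\dots,y_B$. At $y_j$, action $\omega$ enters block $j$ and the other action leads to $o$. All blocks have $\theta(x,a)=5/8+\tau g(-1)^a$.
- **Trap $(j,\omega)$.** From $s_0$ the process moves to $y_0$. There, action $\omega$ enters block $j$ and the other action leads to $o$. Block $j$ is flat at $1/2$.
- **Variants of a trap.** Each trap has $2^d$ variants in which block $j$ is patterned.

The marker is unreachable. It moves deterministically to an extra state that names the test or trap, and variants share the name of their trap. All unspecified transitions lead to $\ominus$.

The distribution $\nu$ is uniform over actions. It gives mass $\alpha$ to each block, uniformly, and mass $\alpha$ to each $y_j$ with $j\ge1$. These masses total $2B\alpha\le4q/(HC)+2\alpha\le1/4$. The rest is split equally among $s_0,y_0,o,\oplus,\ominus$ and the marker.

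**Step 2: The parameters.** Each pair at the last six states has $\nu$-mass at least $1/16$. In a trap, an optimal policy chooses $o$ and visits only such pairs. In a test, every other pair has occupancy at most $2q/(HB\alpha)\le C$ times its $\nu$-mass. So every test and every trap has a $C$-covered optimal policy.

Let $m$ be the equal mixture of the uniform distributions on three sets: the pairs at $s_0,y_0,o,\oplus,\ominus$, the pairs at $y_1,\dots,y_B$, and the block pairs. Every occupancy in every model is at most $\max(30,6qB/H)\,m$. For small $c$,
$$\frac{6qB}H\le3+\frac{2400q^2N}{H^2Cd}\le K.$$
This verifies Assumption IV.2 and gives $B\le HK/\varepsilon$. Hence $|\mathcal T|\le2^{d+3}B\le e^D$.

**Step 3: Attractive blocks.** Define the *loss* of a policy as its shortfall from the optimal probability of reaching $\oplus$ from $s_0$. Its suboptimality is $q\gamma^3=2^{14}\varepsilon$ times its loss.

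Run the planner with $\hat r$ in each of the four tests. Call block $j$ *attractive* if, in all four, the planner enters it from $y_j$ and errs on at most $d/32$ of its states. This property depends only on $\hat r$.

An unattractive block causes loss at least $\min(g,2g/32)=2^{-10}$, conditionally on reaching $y_j$, in some test. Suppose at least half the blocks are unattractive. Then the four losses sum to at least $2^{-11}$, so one test has suboptimality at least $2\varepsilon$.

Now let block $j$ be attractive. By Lemma V.1(a), at least $15/16$ of its states are fair, and $G>0$. Let $U$ be its value in the tests with $\tau=1$. For both values of $\omega$,
$$\hat r(y_j,\omega)+\gamma U\ge\hat r(y_j,1-\omega)+\gamma\hat V(o).$$
Adding the two inequalities gives $U\ge\hat V(o)$.

By (9), $U$ exceeds the block's value when flat at $5/8$ by at most $gG$. By Lemma V.1(b), every pattern exceeds that value by at least $G/16>gG$. So block $j$, under any pattern, is worth strictly more than $o$.

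Suppose $\omega$ maximizes $\hat r(y_0,\cdot)$. The planner then enters block $j$ in every variant of trap $(j,\omega)$. In the trap itself, this choice has loss $1/8$.

**Step 4: Probabilities.** Let $W$ be the event that the marker is sampled, so $\Pr(W)\ge0.99$. Because the learner is transition-blind, $(\hat r,\mathbf 1_W)$ has the same law under every model. On $W$, every model with a wrong name has likelihood zero. Let $E$ be the event that more than half the blocks are attractive.

Suppose $\Pr(E)\le1/2$. When the truth is a test, $\hat T=T$ on $W$. By Step 3, the four tests have failure probabilities summing to at least $0.49$, so one exceeds $1/10$.

Suppose $\Pr(E)>1/2$. By averaging, there is a pair $(j,\omega)$ such that, with probability at least $1/8$, block $j$ is attractive and $\omega$ maximizes $\hat r(y_0,\cdot)$. Let that trap be the truth. By Lemma V.1(c), $\hat T$ is one of its variants with probability at least $0.98$. The planner therefore fails with probability at least $1/8-0.02>1/10$. ∎

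Apply Theorem IV.6 with the ensembles in (3), $\mathcal R=\{R\}$, $\delta=1/50$, and probes drawn from $m$. This gives a transition-blind learner that fails with probability below $1/10$ once $N$ exceeds a constant times $H^2KCD/\varepsilon^2$. The two bounds therefore match up to a universal constant.

## VI. Discussion

Theorem IV.4 explains how a reward can offset errors that it never observes. The error of a maximum-likelihood model is a simple function that is small on the data. Lowering the reward by that function costs little in the regression term. If the reward had not already dropped that far on most probes, taking a minimum would improve the objective.

Theorem V.2 gives the limit of this mechanism. On the same instances, the max–min method of [3] succeeds with $O(H^2CD/\varepsilon^2)$ samples. Changing $\beta$, the random actions, the clipping or the reward architecture cannot recover the factor $K$, since each change leaves the reward transition-blind.

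The results have several limitations.

- The upper bound assumes exact optimization and known bounds on $K$, $C$ and $D$. It says nothing about gradient training, and its proof needs a wider reward range than the clipping used in [1].
- The lower bound concerns maximum likelihood followed by planning entirely in the model. It does not cover other transition estimators or the mixing of real transitions into planning.
- Tightness is over general probe distributions. We do not show that the bound for random actions at data states is tight.

## VII. Conclusion

A conservative reward that never sees next states can replace an uncertainty estimator, provided its class is closed under minima and its probes reach the planner's policies. With finite realizable classes, maximum likelihood and exact planning, the best such reward needs $\Theta(H^2KCD/\varepsilon^2)$ transitions in the range of Theorem V.2. A size-penalized form of CROP's loss attains this bound. Efficient minimization of that loss, and the least sufficient number of probes, remain open.

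## Appendix A. Extension to Behavior-Policy Data

The distribution $\nu$ in Section V is not the occupancy of a policy. A binary tree removes this feature at a logarithmic cost. The conventions of Section V remain in force.

**Theorem A.1.** There is a universal $c>0$ with the following property. Let $\varepsilon\in(0,1)$ and $\Lambda=\log_2(HK/\varepsilon)$. Suppose
$$K,C\ge30,\qquad H\ge\Lambda,\qquad \varepsilon\Lambda^2\le c,\qquad D\ge\Lambda/c.$$
There exist $R,\mu_0,m$, a behavior policy $\bar\pi$, a class $\mathcal T$ with $\ln|\mathcal T|\le D$ satisfying Assumption IV.2, and a sample size
$$N\ge\frac{cH^2KCD}{\varepsilon^2\Lambda^4}$$
with the following property. For every transition-blind learner there is $T\in\mathcal T$ such that, with i.i.d. data from $\nu=d_T^{\bar\pi}$, an optimal policy $\pi^*$ is $C$-covered and $\mathbb E[J(\pi^*)-J(\hat\pi)]>\varepsilon$.

*Proof.* **Step 1: The models.** Put $q=2^{16}\varepsilon\Lambda^2\le1/2$ and $d=\lfloor D/2\rfloor\ge2400$. Let $B=2^L$ be the largest power of two not exceeding $HK/(8q)$. Then $L\ge1$ and $L+2\le\Lambda\le H$, so $\gamma^{L+2}\ge1/4$. Put
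$$g=\frac1{64L},\qquad p=\frac58-\frac1{8B}.$$

With probability $q$ the process starts at $s_0$. There, action $0$ leads to $\ominus$, and action $1$ leads to the root of a binary tree. Levels $0,\dots,L-1$ of the tree consist of states, and level $L$ consists of $B$ blocks.

A *chance* node $v$ moves to a uniformly random child $v0$ or $v1$, whatever the action. At a *steering* node with wiring $\omega$, action $a$ leads to child number $a+\omega\bmod2$. In the *baseline*, all nodes are chance nodes and all blocks are flat at $5/8$. The models in $\mathcal T$ modify the baseline as follows.

- **Four tests for each level $\ell<L$.** All nodes of level $\ell$ steer, with wiring $\omega$. The blocks at or below their children numbered $i$ are flat at $p+\tau g(-1)^i$.
- **Two tests for level $L$.** All blocks have $\theta(x,a)=p+\tau g(-1)^a$.
- **Trap $j$ and its variants.** The nodes on the path to block $j$ steer, with wiring $0$. Block $j$ is flat at $1/2$ in the trap and patterned in its variants.

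Name the tests and traps by the elements of a cyclic group, with variants sharing their trap's name. With probability $1-q$ the process starts at a uniform element $i$ of one copy of this group. It moves to $i+\text{name}$ in a second copy, and then to $\oplus$ or $\ominus$ with equal probability. One transition from the first copy reveals the name.

The behavior policy enters the tree with probability $2/C$ and is uniform elsewhere. In every model it reaches the nodes of each level uniformly, and it exits the tree to $\oplus$ with probability $p$. Hence $\nu$ is the same in every model.

**Step 2: The parameters.** Each test and trap has an optimal policy that enters the tree and is uniform afterwards, except at one level. In a trap, it leaves the path at the root. Its occupancy ratio is at most $C$ at $s_0$ and in the tree, $1$ on the group copies, and at most $16$ at the absorbing states.

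In any model and under any policy, the occupancy of a pair is at most:

- $q/H$ at $s_0$ or a tree node;
- $q/(Hd)$ in a block;
- $1/(Hk)$ in a copy of the group, where $k$ is its order;
- $1$ at an absorbing state.

These bounds sum to at most $4Bq/H+6\le K$. Taking $m$ proportional to them verifies Assumption IV.2. Also $|\mathcal T|\le2^{d+3}B\le e^D$.

Each block has mass
$$\alpha=\frac{2q\gamma^{L+1}}{CHB}\le\min\Big\{\frac{32q^2}{CH^2K},\ \frac1{30H}\Big\}.$$
Set $N=\lfloor d/(200\alpha)\rfloor$. This has the claimed size, and Lemma V.1(c) applies. Let $W$ be the event that the first copy of the group is sampled. That copy has mass at least $1/(2H)$ and $N\ge180H$, so $\Pr(W)\ge0.99$.

**Step 3: Correct nodes lead into the trap.** Call a node or block state *correct* if the planner, run with $\hat r$, chooses the truly better action there in every test of its level. Correct block states are fair by Lemma V.1(a).

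Let $A(v)$ be the value of $v$ under $\hat r$ in the baseline, and let $\Delta_v=\hat r(v,0)-\hat r(v,1)$. In a test of level $\ell<L$, the Q-value of moving from $v$ to $v0$ minus that of moving to $v1$ is
$$(-1)^\omega\Delta_v+\gamma(A(v0)-A(v1))+2\tau g\gamma^{L-\ell}G.$$
A correct node therefore satisfies
$$|\Delta_v|+\gamma|A(v0)-A(v1)|\le2g\gamma^{L-\ell}G.\tag{10}$$

Call $j$ *open* if all $L$ nodes on its path are correct and at least $15/16$ of its block states are correct. In particular $G>0$. Consider a variant of an open trap, with path $v_0,\dots,v_L$, and put
$$e_\ell=\frac{\hat V(v_\ell)-A(v_\ell)}{\gamma^{L-\ell}G}.$$
Lemma V.1(b) gives $e_L\ge3/32-2g$. The path action $a$ at $v_\ell$ has Q-value
$$\hat r(v_\ell,a)+\gamma A(v_{\ell+1})+\gamma^{L-\ell}Ge_{\ell+1}.$$
By (10), both $A(v_\ell)$ and the other action's Q-value exceed the sum of the first two terms by at most $2g\gamma^{L-\ell}G$. Hence $e_\ell\ge e_{\ell+1}-2g$, and the path action is chosen whenever $e_{\ell+1}>2g$.

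By backward induction, $e_{\ell+1}\ge3/32-2gL=1/16>2g$ at every level. So the planner follows the path to block $j$. In the trap itself its loss is at least $1/8$, and declining to enter the tree only increases the loss.

**Step 4: Averaging.** Let $\varphi_\ell$ be the fraction of incorrect states at level $\ell$. The joint law of these fractions and $\mathbf 1_W$ does not depend on the model.

Suppose $\mathbb E[\varphi_\ell\mathbf 1_W]>1/(64L)$ for some $\ell\le L$. In a test of level $\ell$, the states of that level are reached uniformly, each error costs $2g$, and $\hat T=T$ on $W$. One of the at most four tests of that level then has expected loss at least $2g/(256L)=2^{-13}L^{-2}$.

Otherwise, take $j$ uniformly at random. A union bound along the path and Markov's inequality in the block give
$$\Pr(W\text{ and }j\text{ is not open})\le\frac1{64}+\frac{16}{64L}\le\frac{17}{64}.$$
Fix a $j$ for which this bound holds, and let trap $j$ be the truth. By Lemma V.1(c), with probability at least $0.98-17/64>1/2$, the index $j$ is open and $\hat T$ is a variant of the trap. The expected loss is then at least $1/16$.

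Suboptimality equals $q\gamma^{L+2}$ times the loss. In both cases its expectation is at least $(q/4)\,2^{-13}L^{-2}\ge2\varepsilon$. ∎
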